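# Adversarial Bandit Optimization with Subquadratic Memory: The Exponents 2/3 and 3/4 Are Optimal against Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization on the $d$-dimensional ball when the convex losses are fixed in advance and may be perturbed, within a total budget $C$, after each action. Methods that store a single vector attain regret of order $T^{2/3}$ for smooth losses and $T^{3/4}$ for Lipschitz losses, whereas the minimax rate is $\sqrt T$.

We prove that memory accounts for this gap. For every $\gamma>0$, no randomized algorithm with $d^{2-\gamma}$ bits of memory improves either exponent, even against an oblivious adversary with $C=0$. The same construction shows that logarithmic regret in online least squares requires nearly quadratic memory.

Two algorithms complement the lower bound. With $O(d\log^2T)$ bits, both exponents are attained for every $C\le\sqrt{dT}$. With $O(d^2\log^2T)$ bits, the regret drops to $\widetilde O(d^5(\sqrt T+C))$.

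**Keywords:** Bandit optimization · Memory lower bounds · Oblivious adversary · Globally bounded perturbations

## 1 Introduction

In bandit convex optimization, a player selects points of a convex set and sees one loss value per round. Its algorithms fall into two families. The first estimates a gradient from a random nearby query and takes a first-order step. These methods need to remember only one vector, and their regret grows as $T^{3/4}$ for Lipschitz losses [12] and as $T^{2/3}$ for smooth losses [27]. The second family learns the shape of the losses and achieves $\mathrm{poly}(d,\log T)\sqrt T$ regret [2,6,13], but stores at least a $d\times d$ matrix.

Cheng, Hatano and Takimoto [8] recently extended the first family to perturbed losses. In their model an oblivious adversary fixes smooth convex functions, and perturbations of total size $C$ are added after the actions are seen. Their algorithm SS-SCRiBLe has regret $\widetilde O(T^{2/3}+\sqrt C\,T^{2/3})$, and they leave the improvement of this bound to future work. Can any algorithm of comparable size improve the leading exponent?

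Obliviousness is the main obstacle to a negative answer. An adaptive adversary can watch which directions the player remembers and make them useless. An oblivious adversary cannot, and in prediction with expert advice this difference changes the required memory exponentially [23,24]. We show that obliviousness gives no such advantage here.

The paper makes the following contributions.

- **Lower bound.** Every algorithm with $d^{2-\gamma}$ bits has regret at least $T^{2/3-o(1)}/d^{2/3}$ on some fixed sequence of smooth convex losses, and at least $T^{3/4-o(1)}/\sqrt d$ on some fixed Lipschitz sequence. This holds for $d^4\le T\le\exp(d^{o(1)})$, with unlimited computation and randomness.
- **Linear memory.** A modification of SS-SCRiBLe attains these exponents. For smooth losses it reduces the perturbation term from $\sqrt C\,T^{2/3}$ to $C^{2/3}T^{1/3}$.
- **Quadratic memory.** A cutting-plane algorithm attains $\sqrt T$ regret with an additive cost for $C$. Hence the transition occurs at $d^{2\pm o(1)}$ bits.

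## 2 Related Work

**Bandit convex optimization.** Hu et al. [17] proved that the usual bias and variance bounds on gradient estimates cannot yield $\sqrt T$ regret. Their result concerns methods that access the losses through an abstract gradient oracle, while ours restricts only the size of the state. Without a memory limit, Bakhtiari et al. [2] obtain $\widetilde O(d^{3/2}\sqrt T)$ regret. Rajaraman and Han [26] prove the lower bound $\Omega(\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\})$, whose $T^{3/4}$ regime ends at $T=d^{10/3}$. Our bounds exceed $d^{3/2}\sqrt T$ beyond $T\approx d^8$ for Lipschitz losses and beyond $T\approx d^{13}$ for smooth losses.

**Memory-constrained optimization and learning.** Memory–query tradeoffs for first-order optimization were initiated by Marsden et al. [21] and strengthened in [7,22]. Closest to our work is Blanchard's lower bound for feasibility problems with a separation oracle [5]; see also [30]. We take from [5] the idea of hidden subspaces that are exposed through small random probes, resampled on nested time scales. For randomized algorithms, the bound of [5] degrades with the memory and becomes trivial at $d^{5/4}$ bits. Our analysis retains the full exponent up to $d^{2-\gamma}$ bits. It also handles nonlinear predictors, which the bandit application requires. Sharan et al. [28] proved memory–sample tradeoffs for regression with independent isotropic examples, a setting in which first-order methods already converge geometrically.

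**Perturbed losses.** Adversarial linear bandits with perturbations are studied in [9,11,20], and smooth convex losses in [8]. These works do not consider memory.

**Table 1.** Comparison of regret bounds. Powers of $d$ and factors $T^{o(1)}$ are omitted from the regret.

| Result | Memory | Smooth losses | Lipschitz losses |
|---|---|---|---|
| [12,27], $C=0$ | $O(d)$ reals | $T^{2/3}$ | $T^{3/4}$ |
| [8] | $O(d)$ reals | $T^{2/3}+\sqrt C\,T^{2/3}$ | – |
| [2], $C=0$ | $\Omega(d^2)$ reals | $\sqrt T$ | $\sqrt T$ |
| **Theorem 1 (lower bound)** | $d^{2-\gamma}$ bits | $T^{2/3}$ | $T^{3/4}$ |
| Theorem 2 | $\widetilde O(d)$ bits | $T^{2/3}+C^{2/3}T^{1/3}$ | $T^{3/4}+\sqrt{CT}$ |
| Theorem 3 | $\widetilde O(d^2)$ bits | $\sqrt T+C$ | $\sqrt T+C$ |

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The action set $\mathcal K$ is the unit ball of $\mathbb R^d$, and $d,T\ge2$. Logarithms are natural, and $K,K_0,K_1,\dots$ are universal constants. A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries.

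### 3.2 Problem Setting

We use the model of [8], with its scale parameters set to one. Before the game, an adversary fixes convex, $1$-Lipschitz, $\beta$-smooth functions $h_1,\dots,h_T:\mathcal K\to[-1,1]$. Here $\beta\in[1,\infty]$, and $\beta=\infty$ means that no smoothness is assumed. Round $t$ proceeds as follows.

1. The player chooses $y_t\in\mathcal K$.
2. Knowing $y_t$, the adversary chooses $\sigma_t:\mathcal K\to\mathbb R$ such that $f_t=h_t+\sigma_t$ takes values in $[-1,1]$.
3. The player suffers and observes $f_t(y_t)$.

On every run, $\sum_t\sup_x|\sigma_t(x)|\le C$. The player knows $T$, $\beta$ and $C$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(y_t)-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
It differs by at most $2C$ from the regret on the functions $h_t$.

**Definition 1.** An *$M$-bit algorithm* has states $s_t\in\{0,1\}^M$, with $s_1$ fixed, and operates by
$$y_t=\mathsf{play}_t(s_t,\omega_t),\qquad s_{t+1}=\mathsf{update}_t(s_t,\omega_t,f_t(y_t)).$$
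The maps are arbitrary measurable functions, and the $\omega_t$ are random seeds.

As in [21], only the memory carried between rounds is counted. Our algorithms use independent seeds. The lower bound also allows correlated seeds, such as a free random tape.

## 4 Main Results

### 4.1 The Lower Bound

**Theorem 1.** *Fix $\gamma\in(0,1]$ and let $d$ be sufficiently large in terms of $\gamma$. Suppose that $d^4\le T\le\exp(d^{\gamma/10})$ and $M\le d^{2-\gamma}$, and put*
$$P=\Big\lceil\frac{\log T}{\gamma\log d}\Big\rceil .$$
*For every $\beta\in[1,\infty]$ and every $M$-bit algorithm, there is a fixed sequence $h_1,\dots,h_T$ on which, without perturbations,*
$$\mathbb E\,\mathrm{Reg}_T\ \ge\ (KP)^{-2P}\min\Big\{\frac{T^{3/4}}{\sqrt d},\ \beta^{1/3}\Big(\frac Td\Big)^{2/3}\Big\}.$$

The factor $(KP)^{-2P}$ is a constant when $T$ is polynomial in $d$. It is $T^{-o(1)}$ whenever $\log T=d^{o(1)}$.

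The proof also applies to online least squares. There the learner sees $u_t\in\mathcal K$, outputs an arbitrary prediction $\hat z_t$, and then sees $z_t\in[-1,1]$. It keeps $M$ bits between rounds.

**Corollary 1.** *Under the assumptions of Theorem 1, for every such learner there is a fixed sequence $(u_t,z_t)_{t\le T}$ with*
$$\mathbb E\sum_t(\hat z_t-z_t)^2-\min_{x\in\mathcal K}\sum_t(\langle x,u_t\rangle-z_t)^2\ \ge\ (KP)^{-2P}\frac{\sqrt T}{d}.$$

In contrast, the Vovk–Azoury–Warmuth forecaster [1,29] stores a $d\times d$ matrix and has regret $O(d\log T)$.

### 4.2 Linear Memory

Let $\mathcal R(x)=-\log(1-\|x\|^2)$. For $\|x\|<1$, define the affine function
$$\phi_x(u)=\frac{1-\langle x,u\rangle}{1-\|x\|^2}.$$
Put $\nu=d/\sqrt T+\sqrt d\,C/T$. We assume $\nu\le1$, since otherwise any fixed action satisfies Theorem 2.

**Algorithm 1.** Set $b=\max\{\nu^{1/2},(\nu/\beta)^{1/3}\}$, $\eta=b/(16T\nu\sqrt{\log T})$, $\Theta_1=0$ and $\Phi\equiv0$. In round $t$:

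1. Let $x_t$ minimize $\langle\Theta_t,x\rangle+\mathcal R(x)$ over $(1-1/T)\mathcal K$, and let $H_t=\nabla^2\mathcal R(x_t)$.
2. If $\phi_{x_t}\le\Phi$ on $\mathcal K$, set $\chi_t=0$. Otherwise set $\chi_t=1$ and add $\phi_{x_t}$ to $\Phi$.
3. Draw $\mu_t$ uniformly from the unit sphere and play $y_t=x_t+bH_t^{-1/2}\mu_t$.
4. Set $g_t=\frac dbf_t(y_t)H_t^{1/2}\mu_t$. Let $\Theta_{t+1}$ be $\Theta_t+\eta g_t-\frac14\chi_t\nabla\phi_{x_t}$, rounded to $T^{-3}\mathbb Z^d$.

**Difference from SS-SCRiBLe.** The additional term in Step 4 cancels the amplification of perturbations near the boundary, so almost no shrinking is needed. This use of negative regret terms follows [19,20]. Those works compare matrices. On the ball it suffices to compare affine functions, which keeps the memory nearly linear.

**Theorem 2.** *Algorithm 1 uses $O(d\log^2T)$ bits and satisfies*
$$\mathbb E\,\mathrm{Reg}_T=O(\log^{3/2}T)\cdot\min\Big\{\sqrt d\,T^{3/4}+d^{1/4}\sqrt{CT},\ \ \beta^{1/3}\big((dT)^{2/3}+(dTC^2)^{1/3}\big)\Big\}.$$

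### 4.3 Quadratic Memory

The second algorithm runs one-point gradient descent inside a region $F$. It cuts $F$ when the accumulated slope or curvature becomes large. Shrinking regions and restarts on negative regret come from [6,16]. Set
$$N_0=\lceil10d\log 2T\rceil+1,\quad b=\frac1{384dN_0},\quad \Delta=\frac{K_3d^2}{b}\big(\sqrt{T\log T}+C\big),\quad\Gamma=N_0\Delta,\quad W=12\Gamma.$$

**Algorithm 2.**

1. *New phase.* Set $F=\mathcal K$ and discard all stored functions.
2. *New epoch.* Use affine coordinates in which the uniform distribution on $F$ has mean zero and identity covariance. Set $x=0$, and set the affine functions $\hat\ell_0,\dots,\hat\ell_d$ to zero.
3. Toss a fair coin.
   - On heads, play $y_t=x+b\mu$ with $\mu$ uniform on the unit sphere. Set $\hat g^0=\frac{2d}bf_t(y_t)\mu$ and $\hat g^j=\mu_j\hat g^0$ for $1\le j\le d$.
   - On tails, play $y_t=x+bZ$ with $Z$ uniform in the unit ball. Set $\hat g^0=0$ and $\hat g^j=-\frac2bf_t(y_t)e_j$.
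4. Add $u\mapsto\langle\hat g^j,u-x\rangle$ to $\hat\ell_j$ for $0\le j\le d$. Replace $x$ by the projection of $x-b\hat g^0/\sqrt T$ onto $(1-b)F$.
5. Let $\hat\Lambda$ be the sum of $\hat\ell_0+\max_{j\ge1}|\hat\ell_j|$ and all stored functions. If $\min_F\hat\Lambda\ge3\Gamma$, go to Step 1.
6. If $\hat\ell_0(z)+|\hat\ell_j(z)|>W$ for some $j\ge1$ and $\|z\|\le\frac14$, store $\hat V=\hat\ell_0+|\hat\ell_j|$, replace $F$ by $F\cap\{\hat V\le W\}$, and go to Step 2. Otherwise go to Step 3.

As a safeguard, a cut that would empty the interior of $F$ or begin epoch $N_0+1$ of a phase starts a new phase instead.

**Theorem 3.** *For $T\ge d$ and every $\beta\in[1,\infty]$, Algorithm 2 can be run with $O(d^2\log^2T)$ bits and satisfies*
$$\mathbb E\,\mathrm{Reg}_T=O\big(d^5\log^2T\,(\sqrt{T\log T}+C)\big).$$

Together with the standard $\Omega(\sqrt T)$ lower bound, the three theorems determine the optimal exponents.

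**Corollary 2.** *Fix $\gamma\in(0,1/2]$. Let $d\to\infty$ with $\log T/\log d\to\infty$, $\log T=d^{o(1)}$ and $C\le\sqrt{dT}$. If $d^{1+\gamma}\le M\le d^{2-\gamma}$, the minimax regret of $M$-bit algorithms is $T^{2/3+o(1)}$ for $\beta=1$ and $T^{3/4+o(1)}$ for $\beta=\infty$. If $M\ge d^{2+\gamma}$, it is $T^{1/2+o(1)}$ in both cases.*

## 5 Technical Lemmas and Proof of the Main Theorem

We construct a stream of about $\varepsilon^{-2}$ almost noiseless regression examples whose labels cannot be predicted to accuracy $\varepsilon$ with small memory. Each example then serves as the loss for a block of rounds. The block is too short to measure the label to that accuracy.

Ignoring powers of $d$, a Lipschitz loss allows blocks of length $\varepsilon^{-2}$ at cost $\varepsilon$ per round, which gives $T^{3/4}$. A smooth loss allows blocks of length $\varepsilon^{-4}$ at cost $\varepsilon^2$ per round, which gives $T^{2/3}$.

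Lemmas 2–4 are proved in Appendix A, and Theorems 2 and 3 in Appendix B.

### 5.1 Useful Lemmas

**Lemma 1.** *Let $t>0$.*

(a) *[10] Let $Z$ be a standard Gaussian $j\times k$ matrix with $j\ge k$. Each of the events $\|Z\|>\sqrt j+\sqrt k+t$ and $\min_{\|v\|=1}\|Zv\|<\sqrt j-\sqrt k-t$ has probability at most $e^{-t^2/2}$.*

(b) *For a standard Gaussian $g\in\mathbb R^j$ and a fixed $u$, we have $\Pr(\|u+g\|\le t\sqrt j)\le(2t)^j$.*

Part (b) holds because the density of $g$ is at most $(2\pi)^{-j/2}$ and the unit ball has volume at most $(2\pi e/j)^{j/2}$.

Within a block, the player can learn the current feature vector and respond to it nonlinearly. The next lemma replaces any such response by a list of linear predictors. It is a Gaussian analogue of the list-size bound behind Goldreich–Levin decoding [14].

**Lemma 2.** *There is a constant $K_0\ge1$ with the following property. For every measurable $F:\mathbb R^{d+1}\to\mathbb R$ and $\varepsilon>0$, there is a list $\mathcal L\subset\mathbb R^{d+1}$ of size at most $e^{K_0d}$ such that, whenever*
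$$0\prec\Sigma\preceq300I,\qquad\det\Sigma\ge e^{-2d},\qquad\Pr_{z\sim N(0,\Sigma)}\big(|F(z)-\langle\vartheta,z\rangle|\le\varepsilon\big)\ge0.9,$$
*some $x\in\mathcal L$ satisfies $\|x-\vartheta\|_\Sigma\le K_0\sqrt d\,\varepsilon$. The list does not depend on $\Sigma$ or $\vartheta$.*

The memory bound enters only through the following lemma. It expresses the principle, used in [5,21], that a small state yields few independent near-null vectors of a random matrix.

**Lemma 3.** *Let $j,k$ be positive integers with $jk\ge M$. Let $L\ge0$, $\delta>0$ and $\rho=2e^{L+3}\delta$. Let $Z$ be a standard Gaussian $j\times r$ matrix and $S$ an independent random variable. For each $s\in\{0,1\}^M$, let $\mathcal P(s,S)$ be a list of at most $e^{Lj}$ pairs $(u,v)\in\mathbb R^j\times\mathbb R^r$, determined by $s$ and $S$. Call a pair* null *if $\|u+Zv\|\le\delta\sqrt j$.*

*With probability at least $1-e^{-j}$ over $Z$, every $s$ has a subspace $U_s$ of dimension less than $k$ such that*
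$$\Pr_S\big(\mathcal P(s,S)\text{ contains a null pair with }\mathrm{dist}(v,U_s)>\rho\big)\le e^{-j}.$$

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent with density $4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. Let $Y_t=m_t(Y_{<t})+\xi_t$ and $Y'_t=m'_t(Y'_{<t})+\xi_t$, where $\sup|m_t-m'_t|\le a$ for all $t$. The laws of $Y$ and $Y'$ are within total variation distance $2\pi a\sqrt n$.*

### 5.2 The Hard Stream

Assume the hypotheses of Theorem 1, and let $N$ be an integer with $1\le N\le2d^{\gamma/2}$. Define
$$k=\Big\lfloor\frac d{128NP\log T}\Big\rfloor,\quad l=16k,\quad m=2Nl,\quad r=2Pm,\quad q=d-r,\quad n_0=\lfloor q/2\rfloor,\quad B=n_0N^P.$$
With $K_1$ a large constant chosen below, define
$$\varepsilon=\frac{(K_1P)^{-P}}{\sqrt{dN^P}},\qquad\varepsilon'=\frac\varepsilon{1000},\qquad\delta_0=K_0\sqrt d\,\varepsilon,\qquad\tau=2\delta_0 .$$
For large $d$ we have $P\le\log T\le d^{\gamma/10}$, $N^P\le2^P\sqrt{Td}$ and $(2K_1P)^P\le T^{2/5}$. Consequently,
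$$k\ge\frac{d^{0.3}}{512},\quad km\ge\frac{d^{2-0.9\gamma}}{4096}\ge2M,\quad r\le\frac d{2\log T},\quad n_0\ge\frac d5\ge\frac m2,\quad B\le T^2,\quad\frac1T\le\varepsilon'\le\tau\le1.\tag{1}$$

**Hidden objects.** Draw the following independently:

- a matrix $G\in\mathbb R^{q\times r}$ with $N(0,1/q)$ entries;
- matrices $E_1,\dots,E_P\in\mathbb R^{m\times r}$ with $N(0,1/r)$ entries, whose vertical stack is $E\in\mathbb R^{(r/2)\times r}$;
- a vector $w\sim N(0,I_r/(100r))$.

The target vector is $\theta=(-Gw,w)\in\mathbb R^d$.

**Schedule.** For $1\le p\le P+1$, split $\{1,\dots,B\}$ into consecutive *$p$-periods* of length $n_0N^{p-1}$. For $p\le P$, each $p$-period has its own independent *sketch*, an $l\times m$ matrix with $N(0,1/m)$ entries. Let $S_{p,i}$ be the sketch of the $p$-period containing $i$, and put $A_{p,i}=S_{p,i}E_p$.

**Examples.** For each $i$, draw fresh standard Gaussians $g\in\mathbb R^q$, $g_1,\dots,g_P\in\mathbb R^l$, $g'\in\mathbb R^r$ and $\zeta\in\mathbb R$. The feature, label and *hint* are
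$$a_i=\Big(g,\ G^\top g+\sum_pA_{p,i}^\top g_p+\varepsilon'g'\Big),\qquad c_i=\sum_p\langle g_p,A_{p,i}w\rangle,\qquad\tilde c_i=c_i+\tau\zeta .$$
The target fits every example closely, since
$$\langle\theta,a_i\rangle-c_i=\varepsilon'\langle g',w\rangle.\tag{2}$$

Let $\mathcal E$ be the event that $\|w\|\le1/5$ and that $G$, $E$ and all sketches have norm at most $3$. By Lemma 1(a) and (1), $\Pr(\mathcal E)=1-o(1)$ as $d\to\infty$. On $\mathcal E$ we have $\theta\in\mathcal K$.

**Proposition 1.** *Let $s_1$ be fixed and let $s_{i+1}=\Psi_i(s_i,a_i,c_i)\in\{0,1\}^M$. For every $i\le B$ and every function $F$,*
$$\Pr\big(\mathcal E\text{ and }|F(s_i,a_i,\tilde c_i)-c_i|>\varepsilon/2\big)\ge0.09 .$$
*The maps $\Psi_i$ and $F$ may use randomness independent of the stream.*

*Proof.* We condition on that randomness and fix $i$.

**Step 1: reduction to linear predictors.** Condition on the hidden objects, the sketches and the earlier examples, and suppose $\mathcal E$ holds. Then $z=(a_i,\tilde c_i)$ is a centered Gaussian vector with some covariance $\Sigma$.

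The linear map from the fresh Gaussians to $z$ has norm at most $1+3+9+1+\frac95+1<17$, so $\Sigma\preceq300I$. Its restriction to $(g,g',\zeta)$ is block triangular with diagonal blocks $I$, $\varepsilon'I$ and $\tau$. Hence
$$\det\Sigma\ge\varepsilon'^{\,2r}\tau^2\ge T^{-2(r+1)}\ge e^{-2d}.$$

Write $x=(x',x'',\lambda)\in\mathbb R^q\times\mathbb R^r\times\mathbb R$, and put $v(x)=x''-(1-\lambda)w$. For $\vartheta=(\theta,0)$, expanding the variance of $\langle x-\vartheta,z\rangle$ gives
$$\|x-\vartheta\|_\Sigma^2=\|x'+Gx''\|^2+\sum_p\|A_{p,i}v(x)\|^2+\varepsilon'^{\,2}\|x''-w\|^2+\lambda^2\tau^2.\tag{3}$$
Call $x$ *accurate* if
$$\|x'+Gx''\|\le\delta_0,\qquad\max_p\|A_{p,i}v(x)\|\le\delta_0,\qquad|\lambda|\le\tfrac12.$$

For each state $s$, fix an ordered list $\mathcal L(s)$ by applying Lemma 2 to $F(s,\cdot)$. Let $\mathcal A$ be the event that $\mathcal L(s_i)$ contains an accurate element.

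On $\mathcal E\setminus\mathcal A$, Lemma 2 and (3) show that $|F-\langle\theta,a_i\rangle|>\varepsilon$ with conditional probability at least $0.1$. By (2), $|\langle\theta,a_i\rangle-c_i|>\varepsilon/2$ has conditional probability at most $0.001$. It therefore suffices to prove that $\Pr(\mathcal E\cap\mathcal A)=o(1)$.

On $\mathcal A$, let $x$ be the first accurate element and let $v=v(x)$. Put $K_2=2e^{5K_0+3}$ and define recursively
$$\rho_p=2K_2\sqrt P\,\delta_p,\qquad\delta_{p+1}=32\sqrt N\rho_p .$$
Let $\mathcal A_0=\mathcal E\cap\mathcal A$, and let $\mathcal A_p=\mathcal A_0\cap\{\|E_pv\|\le\delta_p\}$ for $1\le p\le P$.

**Step 2: moving up one level.** We claim that for $0\le p<P$,
$$\Pr(\mathcal A_p\setminus\mathcal A_{p+1})\le2e^{-m/2}+e^{-k/2}.\tag{4}$$
Let $\mathcal I$ be the $(p+1)$-period containing $i$, and let $S=S_{p+1,i}$ be its sketch. We isolate a Gaussian matrix $Z$ that has no effect on the examples in $\mathcal I$.

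- If $p=0$, the period uses only $n_0\le q/2$ vectors $g$. Let $Q$ have $j=n_0$ orthonormal rows orthogonal to these vectors, and set $Z=\sqrt q\,QG$.
- If $p\ge1$, the sketches of the $p$-periods inside $\mathcal I$ have $Nl=m/2$ rows in total. Let $Q$ have $j=m/2$ orthonormal rows orthogonal to these, and set $Z=\sqrt r\,QE_p$.

In each case $Q$ is chosen as a function of the indicated vectors. Write $E_0=G$. Condition on $(I-Q^\top Q)E_p$ and on all the independent draws of the construction other than $E_p$ and $S$. The following then hold.

(i) $Z$ is standard Gaussian and independent of $S$, and $S$ retains its law.

(ii) The state $s$ at the start of $\mathcal I$ is a function of $Z$ alone, because $S$ has not yet been used.

(iii) The examples in $\mathcal I$ and the matrices $A_{1,i},\dots,A_{P,i}$ are functions of $S$ alone. Thus $s_i$ is a function of $(s,S)$.

Apply Lemma 3 with $L=5K_0$ and $\delta=2\sqrt P\,\delta_p$, so that $\rho=\rho_p$. Its hypothesis $jk\ge M$ follows from (1). We use the following lists.

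- If $p=0$, take the pairs $(\sqrt q\,Qx',x'')$ for all elements of $\mathcal L(s_i)$. There are at most $e^{K_0d}\le e^{Lj}$ of them. An accurate element gives a null pair, since $\sqrt q\le2\sqrt j$.
- If $p\ge1$, then $G$ and $w$ are fixed, so by (iii) both $\mathcal A$ and $v$ are determined by $(s,S)$. Take the single pair $(0,v)$, or no pair if $\mathcal A$ fails. On $\mathcal A_p$ this pair is null, since $\|Zv\|\le\sqrt r\,\delta_p=\delta\sqrt j$.

Fix a value of $Z$ for which the conclusion of Lemma 3 holds. By (ii), this fixes $s$ and the subspace $U=U_s+\mathrm{span}(w)$, which has dimension at most $k$. Outside an event of probability $e^{-j}$ over $S$, the event $\mathcal A_p$ implies $\mathrm{dist}(v,U)\le\rho_p$.

The subspace $E_{p+1}U$ does not depend on $S$. By Lemma 1(a) with $t=\sqrt k$, outside a further event of probability $e^{-k/2}$,
$$\|Sy\|\ge\tfrac12\sqrt{l/m}\,\|y\|=\frac{\|y\|}{\sqrt{8N}}\qquad\text{for all }y\in E_{p+1}U.$$
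Suppose $\mathcal A_p$ holds and neither exception occurs. Let $u$ be the projection of $v$ onto $U$. Accuracy gives $\|SE_{p+1}u\|\le\delta_0+9\rho_p\le10\rho_p$. Therefore
$$\|E_{p+1}v\|\le\|E_{p+1}u\|+3\rho_p\le(10\sqrt{8N}+3)\rho_p\le\delta_{p+1}.$$
This proves (4).

**Step 3: the top level.** Define $Z$ as in Step 2 with $p=P$, so that $\mathcal I$ is the whole stream. No example depends on $Z$, and hence neither $\mathcal A$ nor $v$ does. Lemma 1(b) gives
$$\Pr\big(\mathcal A_P\cap\{\|v\|>\rho_P\}\big)\le(2/K_2)^{m/2}\le e^{-m/2}.\tag{5}$$
The powers of $N$ cancel in $\rho_P$:
$$\rho_P=2K_0K_2\sqrt P\,\big(64K_2\sqrt P\big)^P(K_1P)^{-P}.$$
We fix $K_1\ge13K_0$ large enough that $\rho_P\le1/200$ for every $P\ge1$.

Finally, let $w^\perp$ be the component of $w$ in $\ker E$, which almost surely has dimension $r/2$. The examples and the definition of accuracy involve $w$ only through $Ew$. So $\mathcal A$, $x''$ and $\lambda$ are fixed once we condition on everything except $w^\perp$.

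Since $|1-\lambda|\ge\frac12$, the inequality $\|v\|\le1/200$ places $w^\perp$ in a fixed ball of radius $1/100$. By Lemma 1(b), this has probability at most $0.3^{r/2}$. Combining this with (4) and (5),
$$\Pr(\mathcal A_0)\le P\big(2e^{-m/2}+e^{-k/2}\big)+e^{-m/2}+0.3^{r/2}=o(1).\qquad\square$$

### 5.3 Proof of Theorem 1

**Parameters.** Set
$$\varepsilon_*=\max\Big\{T^{-1/4},\Big(\frac d{\beta^2T}\Big)^{1/6}\Big\},\qquad N=\big\lceil(d\varepsilon_*^2)^{-1/P}\big\rceil,\qquad\varepsilon_0=(dN^P)^{-1/2}.$$
Since $T\ge d^4$, we have $1\le(d\varepsilon_*^2)^{-1}\le\sqrt T$. Hence $N\le2d^{\gamma/2}$ and $2^{-P/2}\varepsilon_*\le\varepsilon_0\le\varepsilon_*$. Draw the stream with this $N$, and define
$$D=1000\sqrt d,\qquad\alpha=\varepsilon/D,\qquad\kappa=\min\{\tfrac14,\beta\alpha\},\qquad n=\big\lfloor(4K_0\kappa\varepsilon)^{-2}\big\rfloor .$$
We have $B\ge\varepsilon_0^{-2}/5$, and $K_1\ge13K_0$ gives $n\ge5(\kappa\varepsilon_0)^{-2}$. Thus
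$$Bn\ge\frac1{\kappa^2\varepsilon_0^4}\ge\frac1{\min\{\varepsilon_0^4,\ \beta^2\varepsilon_0^6/d\}}\ge T.$$
We may therefore divide the $T$ rounds into at most $B$ consecutive blocks of length at most $n$.

**Losses.** Let $\ell(z)=\kappa(\sqrt{z^2+\alpha^2}-\alpha)$, and let the $\xi_t$ be independent variables as in Lemma 4. Call example $i$ *regular* if $\|a_i\|^2+c_i^2\le D^2$. For $t$ in block $i$, put
$$h_t(x)=\ell\Big(\frac{\langle a_i,x\rangle-c_i}D\Big)+\xi_t$$
if the example is regular, and $h_t\equiv\xi_t$ otherwise.

Since $|\ell'|\le\kappa\le\frac14$ and $0\le\ell''\le\kappa/\alpha\le\beta$, these losses are admissible. The entire sequence is drawn before the game. On $\mathcal E$, the bound $\Sigma\preceq300I$ and Markov's inequality show that an example is irregular with conditional probability below $0.01$.

**The player as a predictor.** The player's states at the starts of the blocks evolve as in Proposition 1, with the seeds and the $\xi_t$ as independent randomness. Call these states $s_i$.

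Fix a round $t$ in block $i$. Simulate the block from $s_i$, with fresh noise and with $\tilde c_i$ in place of $c_i$ in the displayed formula for $h_t$. Let $\tilde y_t$ be the simulated action. Then $F=\langle a_i,\tilde y_t\rangle$ is a predictor of the kind covered by Proposition 1.

Condition on the stream, the seeds and $s_i$. For a regular example, the real and simulated feedback means differ by at most $\kappa\tau|\zeta|/D$ at every action. By Lemma 4, the two laws of the block differ in total variation by at most $2\pi\sqrt n\,\kappa\tau|\zeta|/D$. The expectation of this quantity is below $0.01$. Proposition 1 now gives
$$\Pr\big(\mathcal E,\ i\text{ is regular},\ |\langle a_i,y_t\rangle-c_i|>\varepsilon/2\big)\ge0.07.\tag{6}$$

**Regret.** We have $\ell\ge0$, and $\ell(z)\ge\kappa\alpha/10$ for $|z|\ge\alpha/2$. For the comparator $\theta$, use $\ell(z)\le\kappa|z|$ and (2). These bounds yield
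$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(h_t(y_t)-h_t(\theta))\big]\ge0.007\kappa\alpha-0.001\kappa\alpha\ge\frac{\kappa\alpha}{200}.$$
Since $\theta\in\mathcal K$ on $\mathcal E$, some realization of the losses has expected regret at least $T\kappa\alpha/200$. Finally,
$$\kappa\alpha=\min\{\alpha/4,\ \beta\alpha^2\},\qquad\alpha\ge\frac{(2K_1P)^{-P}\varepsilon_*}{1000\sqrt d}.$$
Use $\varepsilon_*\ge T^{-1/4}$ in the first term of the minimum and $\varepsilon_*\ge(d/(\beta^2T))^{1/6}$ in the second. The theorem follows for a sufficiently large $K$. $\square$

*Proof of Corollary 1.* Use the parameters for $\beta=\infty$, so that $\kappa=\frac14$. In a regular block, present $u_t=\kappa a_i/D$ and $z_t=\kappa c_i/D+\xi_t$. Otherwise present $u_t=0$ and $z_t=\xi_t$.

The same simulation proves (6) with $D\hat z_t/\kappa$ in place of $\langle a_i,y_t\rangle$. The noise $\xi_t$ is centered and independent of the prediction and the stream. Hence the expected excess loss over $\theta$, restricted to $\mathcal E$, is at least $\kappa^2\alpha^2(0.07/4-10^{-6})$ in each round. Summing over $t$ and using the lower bound on $\alpha$ completes the proof. $\square$

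## 6 Conclusion

Against oblivious adversaries, the exponents $2/3$ and $3/4$ are optimal throughout the range from nearly linear to subquadratic memory. In particular, the leading exponent of SS-SCRiBLe cannot be improved without nearly quadratic memory. That much memory suffices for $\sqrt T$ regret with an additive perturbation cost.

Two questions remain open. Our lower and upper bounds differ by powers of $d$ and by the factor $(KP)^{2P}$. Also, for budgets $C\gg\sqrt{dT}$, we have not determined whether the perturbation terms of Theorem 2 are necessary under subquadratic memory.

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 2

After dividing $z$ by $\sqrt{300}$ and $F$ by $\varepsilon$, we may assume that $\varepsilon=1$, $\Sigma\preceq I$ and $\det\Sigma\ge e^{-14d}$. Define
$$\varphi(x)=\mathbb E_{z\sim N(0,I)}\,e^{\mathrm i(F(z)-\langle x,z\rangle)},\qquad a=e^{-7d}/6.$$
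Define $\varrho=O(\sqrt d)$ by $e^{-\varrho^2/2}=a^2/2$. Let $\mathcal L$ be a maximal $\varrho$-separated subset of $\{x:|\varphi(x)|\ge a\}$.

*Size.* The unit vectors $\psi_x(z)=e^{\mathrm i\langle x,z\rangle}$ of $L^2(N(0,I))$ satisfy $\langle\psi_x,\psi_y\rangle=e^{-\|x-y\|^2/2}$. Take any $J$ points of $\mathcal L$. Pair $e^{\mathrm iF}$ with the sum of their vectors $\psi_x$, each multiplied by a suitable phase. The Cauchy–Schwarz inequality gives $(Ja)^2\le J+J^2a^2/2$. Hence $|\mathcal L|\le2/a^2=e^{O(d)}$.

*Approximation.* The density of $N(0,\Sigma)$ with respect to $N(0,I)$ is
$$(\det\Sigma)^{-1/2}e^{-z^\top(\Sigma^{-1}-I)z/2}=(\det\Sigma)^{-1/2}\,\mathbb E_v\,e^{-\mathrm i\langle v,z\rangle},\qquad v\sim N(0,\Sigma^{-1}-I).$$
It follows that
$$\mathbb E_v|\varphi(\vartheta+v)|\ge\sqrt{\det\Sigma}\;\mathbb E_{z\sim N(0,\Sigma)}\cos\big(F(z)-\langle\vartheta,z\rangle\big)\ge e^{-7d}(0.9\cos1-0.1)\ge2a .$$
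The vector $\Sigma^{1/2}v$ is Gaussian with covariance $I-\Sigma\preceq I$. So $\Pr(\|v\|_\Sigma>K'\sqrt d)<a$ for a universal $K'$. Since $|\varphi|\le1$, some $v$ satisfies both $\|v\|_\Sigma\le K'\sqrt d$ and $|\varphi(\vartheta+v)|\ge a$.

By maximality, some $x\in\mathcal L$ lies within $\varrho$ of $\vartheta+v$. Then $\|x-\vartheta\|_\Sigma\le\varrho+K'\sqrt d=O(\sqrt d)$. $\square$

### A.2 Proof of Lemma 3

Draw independent copies $S_1,\dots,S_k$ of $S$. Let $\mathcal B$ be the event that, for some $s$, there are null pairs $(u_i,v_i)\in\mathcal P(s,S_i)$ with
$$\mathrm{dist}\big(v_i,\mathrm{span}(v_1,\dots,v_{i-1})\big)>\rho\qquad(1\le i\le k).\tag{A.1}$$
Suppose the conclusion of the lemma fails for $Z$ at a state $s$. Given any $i-1<k$ selected pairs, the next list contains a suitable pair with probability greater than $e^{-j}$. So $\Pr(\mathcal B\mid Z)\ge e^{-jk}$ for every such $Z$.

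Now fix $S_1,\dots,S_k$ instead. There are at most $2^Me^{Ljk}$ choices of a state and of pairs satisfying (A.1), and these choices do not depend on $Z$. Fix one of them.

Given $Zv_1,\dots,Zv_{i-1}$, the vector $u_i+Zv_i$ is a fixed vector plus a standard Gaussian multiplied by a number greater than $\rho$. By Lemma 1(b), the $i$-th pair is null with conditional probability at most $(2\delta/\rho)^j=e^{-(L+3)j}$. Therefore $\Pr(\mathcal B)\le2^Me^{-3jk}\le e^{-2jk}$.

Comparing the two estimates, the conclusion fails with probability at most $e^{-jk}\le e^{-j}$. $\square$

### A.3 Proof of Lemma 4

The square root $\psi$ of the noise density is Lipschitz on $\mathbb R$, and $\|\psi'\|_{L^2}=2\pi$. Two translates of $\psi$ at distance at most $a$ are therefore within $2\pi a$ in $L^2$.

Given any common history, the two conditional laws thus have Hellinger affinity at least $1-2\pi^2a^2$. By induction, the joint laws have affinity $\mathrm{Aff}\ge1-2\pi^2na^2$. Their total variation distance is at most $\sqrt{2(1-\mathrm{Aff})}\le2\pi a\sqrt n$. $\square$

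## B Proofs of the Upper Bounds

Throughout this appendix, $\mathbb E_t$ denotes expectation given the history before round $t$.

### B.1 An Averaged Tangent Inequality

**Lemma 5.** *Let $h$ be convex and Lipschitz on a convex set containing the ball of radius $b$ around $x$. Let $Z$ and $\mu$ be uniform in the unit ball and on the unit sphere, respectively. Put $X=x+bZ$ and*
$$g^0=\mathbb E\nabla h(X),\qquad g^j=\mathbb E[Z_j\nabla h(X)],\qquad J=\mathbb E\langle\nabla h(X),X-x\rangle=b\sum_{j=1}^dg^j_j.$$
*Then*
$$g^0=\tfrac db\,\mathbb E[h(x+b\mu)\mu],\qquad g^j=\tfrac db\,\mathbb E[h(x+b\mu)\mu_j\mu]-\tfrac1b\,\mathbb E[h(X)]\,e_j .$$
*Moreover, $\mathbb Eh(X)\le\mathbb Eh(x+b\mu)$, and for every $u$ in the domain and every $j\ge1$,*
$$h(u)-\mathbb Eh(x+b\mu)\ge\langle g^0,u-x\rangle+|\langle g^j,u-x\rangle|-4J.$$

*Proof.* The two identities follow from the divergence theorem. They imply $J=d\,(\mathbb Eh(x+b\mu)-\mathbb Eh(X))$. Monotonicity of the gradient gives $J\ge0$.

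Let $R=h(x)-h(X)-\langle\nabla h(X),x-X\rangle\ge0$. Then $\mathbb ER=h(x)-\mathbb Eh(X)+J$, which lies in $[0,J]$ by Jensen's inequality. In particular, $\mathbb Eh(x+b\mu)\le h(x)+2J$.

Convexity gives $h(u)\ge h(x)+\langle\nabla h(X),u-x\rangle-R$. Multiply by $1\pm Z_j\in[0,2]$ and take expectations to obtain
$$h(u)\ge h(x)+\langle g^0\pm g^j,u-x\rangle-2J.$$
Combining the two bounds proves the claim. $\square$

### B.2 Proof of Theorem 2

**Local norms.** Write $\|\cdot\|_x$ for the norm of $\nabla^2\mathcal R(x)$ and $\|\cdot\|_x^*$ for its dual. With $s=1-\|x\|^2$, we have $\nabla^2\mathcal R(x)=2I/s+4xx^\top/s^2$.

For $u\in\mathcal K$, put $\phi=\phi_x(u)$. Then $\phi\ge\frac12$, $\langle x,x-u\rangle=s(\phi-1)$ and $\|u-x\|^2\le s(2\phi-1)$. Hence
$$\|u-x\|_x^2\le4\phi-2+4(\phi-1)^2\le4\phi_x(u)^2,\qquad\|\nabla\phi_x\|_x^*\le\tfrac12.\tag{B.1}$$
Each action lies in a Dikin ellipsoid of $\mathcal R$, and therefore in $\mathcal K$.

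**Number of additions to $\Phi$.** For an affine function $u\mapsto a-\langle v,u\rangle$, define $\det=a^2-\|v\|^2$. Suppose that $\Phi$ and $\phi$ are positive on $\mathcal K$ and that $\phi\le\Phi$ fails. The quadratic $z\mapsto\det(\Phi-z\phi)$ has positive constant and leading coefficients, and it has a root $z_1\in(0,1)$. Its other root $z_2$ is then positive, so
$$\det(\Phi+\phi)=\det(\Phi)(1+1/z_1)(1+1/z_2)\ge2\det\Phi .$$
After the first round $\det\Phi=1$, and $\det\Phi\le T^4$ always. Thus $\sum_t\chi_t=O(\log T)$.

The algorithm needs to store only the current $\Theta_t$ and its values in the rounds with $\chi_t=1$. These are grid vectors of norm $O(T^2)$, so they take $O(d\log^2T)$ bits.

**Regret.** Let $z_t=\Theta_{t+1}-\Theta_t$. By (B.1),
$$\|z_t\|_{x_t}^*\le\frac1{16\sqrt T}+\frac{\chi_t}8+T^{-2}\le\frac12.$$
Under this condition, the standard bound for follow-the-regularized-leader with a self-concordant barrier ([15]; [8, Lemmas 4 and 5]) states that
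$$\sum_t\langle z_t,x_t-u\rangle\le\mathcal R(u)+2\sum_t(\|z_t\|_{x_t}^*)^2\qquad\text{for }u\in(1-1/T)\mathcal K .$$
The right side is $O(\log T)$. Take $u$ to be $1-1/T$ times a minimizer of $\sum_th_t$. With $\Phi$ denoting its final value, we obtain
$$\eta\sum_t\langle g_t,x_t-u\rangle\le O(\log T)-\tfrac14\Phi(u).\tag{B.2}$$

The perturbation changes the $t$-th term on the left by at most
$$\frac{\eta d}b\,|\sigma_t(y_t)|\,\big|\langle\mu_t,H_t^{1/2}(x_t-u)\rangle\big|.$$
We use the spherical cap bound $\Pr(|\langle\mu_t,z\rangle|>a\|z\|)\le2e^{-da^2/2}$ [3], together with (B.1) and $\phi_{x_t}\le\Phi$. Except with probability $2/T^2$, the last factor is at most $4\sqrt{\log T/d}\;\Phi(u)$.

The nonexceptional rounds therefore contribute at most $4\eta C\sqrt{d\log T}\,\Phi(u)/b\le\Phi(u)/4$ in total. This cancels against (B.2). The exceptional rounds contribute $O(1)$ in expectation, because $\phi_{x_t}(u)\le2T$.

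Now apply Lemma 5 in coordinates in which $H_t$ is the identity. The sampling ellipsoid has Euclidean radius at most $b$, so $J\le\min\{b,\beta b^2\}\le\nu/b$. We conclude that
$$\mathbb E\,\mathrm{Reg}_T\le\frac{O(\log T)}\eta+\frac{4T\nu}b+1+2C=O\Big(\frac{T\nu}b\log^{3/2}T\Big).$$
Substituting $\nu/b=\min\{\nu^{1/2},(\beta\nu^2)^{1/3}\}$ proves the theorem. $\square$

### B.3 Proof of Theorem 3

Let $\mathbb B$ be the unit ball in the coordinates of the current epoch. We use two facts about a convex body $F$ with mean zero and identity covariance. First, $\mathbb B\subseteq F\subseteq(d+1)\mathbb B$ [18]. Second, a halfspace that meets $a\mathbb B$ contains at least a fraction $1/e-a$ of its volume [4]. Hence every cut removes at least one tenth of the volume of $F$.

**Memory.** We round the coefficients of the $\hat\ell_j$, and the point to be projected in Step 4, to multiples of $T^{-10}$. The regions and coordinate systems can be recomputed from the stored functions. The state therefore consists of $O(d^2+dN_0)$ numbers of $O(\log T)$ bits each. The rounding changes the estimates below by $O(1/b)$, which is absorbed in $\Delta$.

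**Estimation.** Let $\ell_j(u)=\sum_t\langle g_t^j,u-x_t\rangle$, where the sum runs over the current epoch so far and $g_t^j$ is defined from $h_t$ by Lemma 5. Without perturbations, $\hat g^j$ is conditionally unbiased and has norm at most $2d/b$. A perturbation changes it by at most $2d|\sigma_t(y_t)|/b$.

A sum of $n$ Euclidean martingale differences of norm at most $a$ has norm above $z$ with probability at most $2e^{-z^2/(2na^2)}$ [25]. Apply this to the linear and constant coefficients, for all $j$ and all time intervals. For $K_3$ large, with probability at least $1-1/T$,
$$|\hat\ell_j-\ell_j|\le\Delta\quad\text{on }(d+1)\mathbb B$$
at all times and for all $j$. We work on this event.

The usual bound for projected gradient descent gives $\hat\ell_0\ge-\Delta$ on $(1-b)F$. Also, a single round changes each $\hat\ell_j$ by at most $\Delta$ on $F$.

**One epoch.** Before each update, $\hat\ell_0+|\hat\ell_j|\le W$ on $\frac14\mathbb B$ for all $j\ge1$. After the update, all $|\hat\ell_j|$ and $|\ell_j|$, including $j=0$, are therefore at most $W+4\Delta\le2W$ there. Their gradients have norm at most $8W$. Since $8bdW=\Delta/4$, we get
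$$\sum_tJ_t=b\sum_{j\ge1}\partial_j\ell_j\le\frac\Delta4,\qquad\hat\ell_0\ge-\Delta-8b(d+1)W\ge-2\Delta\ \text{ on }F.$$

Let $\hat V$ be any summand of $\hat\Lambda$, and let $V$ be the same expression without hats. Then $V$ is convex and is $2T$-Lipschitz in the original coordinates. On the region of its epoch, $\hat V\ge-2\Delta$ and $|\hat V-V|\le2\Delta$.

Let $\Lambda$ be the sum of the functions $V$. A phase has at most $N_0$ epochs, so Lemma 5 gives
$$\sum_{t\in\text{phase}}\big(h_t(u)-\mathbb E_th_t(y_t)\big)\ge\Lambda(u)-\Gamma\qquad\text{for all }u\in\mathcal K.\tag{B.3}$$
On the current region $F$, we have $\hat\Lambda\ge-2\Gamma$ and $|\hat\Lambda-\Lambda|\le2\Gamma$.

**Cuts.** At a cut, the test in Step 5 has failed, so some $z\in F$ has $\hat\Lambda(z)<3\Gamma$. Replacing the maximum over $j$ by the selected index preserves this inequality. Every stored function, including the new one, is then below $5\Gamma$ at $z$.

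Let $u\in\mathcal K$ lie within original Euclidean distance $1/T$ of $z$. If $u$ belongs to the region of an epoch, then the function stored for that epoch satisfies
$$\hat V(u)\le5\Gamma+4\Delta+2\le W.$$
By induction over the epochs, $u$ survives every cut. The new region thus contains $z+(\mathcal K-z)/(2T)$, which has a fraction $(2T)^{-d}$ of the volume of $\mathcal K$. The number of cuts is at most $10d\log2T\le N_0-1$, and the safeguard is never used.

**Points outside the region.** By the preceding argument, every round starts with some $z\in F$ satisfying $\hat\Lambda(z)<3\Gamma$. After the update, $\Lambda(z)\le7\Gamma$.

Let $u\in\mathcal K\setminus F$. The segment from $z$ to $u$ leaves $F$ at a point $v$ where some stored function equals $W$. Hence $\Lambda(v)\ge W-4\Gamma=8\Gamma>\Lambda(z)$. Convexity gives $\Lambda(u)\ge8\Gamma$.

**Total regret.** When Step 5 ends a phase, $\Lambda\ge\Gamma$ on $F$, and hence on all of $\mathcal K$. By (B.3), that phase has nonpositive regret, in conditional expected losses, against every point. In the last phase, $\Lambda\ge-4\Gamma$ on $\mathcal K$, so its regret is at most $5\Gamma$.

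Adding the perturbations and the failure event gives
$$\mathbb E\,\mathrm{Reg}_T\le5\Gamma+2C+2=O\big(d^3N_0^2(\sqrt{T\log T}+C)\big),$$
which is the stated bound. $\square$
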